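\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Unlimited Keys Still Collide: How Many Generations\\ a Robust Watermark Can Keep Distortion-free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distortion-free watermark preserves the distribution of one language model response, but responses that share a watermark key are correlated. Wu et al.\ (2024) left open whether a key sampler with unlimited key volume could avoid these key collisions. We bound the number $N$ of generations that can stay statistically close to unwatermarked text when the watermark must survive edits, with no limit on key size or computation.

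First, suppose the information density between a response and its edited version concentrates at $I$ nats. At a small false positive rate $\alpha$, a stateless watermark lasts at most about $\sqrt{\alpha e^{I}}$ generations, and a stateful one at most about $\alpha e^{I}$. Both limits are attained if the detector knows the model and the edit channel.

Second, we consider model-agnostic detection of long texts under uniform random substitutions, with exponentially small $\alpha$, in the worst case over models with a given per-token uncertainty. At a fixed edit rate, a pool of independent keys with the permute-reweight rule is within a constant factor of the best exponents of any watermark. In the low-uncertainty limit, it attains the entire trade-off between $\log N$ and $\log(1/\alpha)$, including the constant, among token-by-token generators that keep at most a counter. Lookahead improves that constant, and for binary vocabularies we determine the improvement exactly in the same limit.
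\end{abstract}

\section{Introduction}

Watermarking lets the provider of a language model (LM) recognize its own text by correlating token choices with a secret key \citep{aaronson,kirchenbauer}. A distortion-free watermark does so without changing the distribution of a response, on average over the key \citep{kuditipudi,hu}. A deployed key, however, serves many responses.

\citet{wu24} showed that this reuse matters. Responses seeded by the same watermark key are correlated, and under such \emph{key collisions} no detectable watermark is strongly distortion-free, that is, exact across multiple generations. The obvious remedy is a pool of many secret keys. They set it aside because every additional key raises the false positive rate, and they left open whether a new key sampler with infinite key volume could succeed.

There is reason to hope so. \citet{cgz} hash a high-entropy prefix of the response. This yields exponentially many keys at almost no cost in false positives, because the detector reads the key off the text. But one edit to the prefix destroys that key. The question is therefore how many generations \emph{any} design can protect when the text will be edited, and whether anything beats the pool.

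We answer it with converse bounds that allow arbitrary keys and arbitrary detectors. Let $N$ be the number of generations and $\alpha$ the false positive rate. Put $d=2$ for stateless generators and $d=1$ otherwise. In each setting we study, $N$ and $\alpha$ draw on one budget,
\[
d\log N+\log(1/\alpha).
\]
Our contributions are the following, and Table~\ref{tab} collects them.
\begin{itemize}
\item \textbf{Collisions for every watermark.} For every LM and edit channel, we give a finite-length bound on this budget in terms of the information density between the original and the edited text. A pool attains it when the detector knows the LM and the channel (Theorem~\ref{thm:general}). The proof assigns labels to responses without the secret key and shows that the labels must collide.

\item \textbf{The price of a model-agnostic detector.} Suppose each of $n$ tokens is kept with probability $\rho<1$ and otherwise resampled uniformly, and $\alpha$ is exponentially small. Let $p$ measure per-token uncertainty (Definition~\ref{def:free}), and let $C=\frac{v+1}{6(v-1)}\rho^2p^2$ for vocabulary size $v$. In the worst case over LMs, a permute-reweight pool has budget $nC$, and no watermark exceeds $4.2\,nC/(1-\rho)$, up to $o(n)$ (Theorems~\ref{thm:pool} and~\ref{thm:all}). On the same LMs, an informed detector has a budget linear in $p$.

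\item \textbf{First-order optimality of the pool.} Our main result removes the constant factor as $p\to0$ or $\rho\to0$, for token-by-token generators that keep at most a counter (Theorem~\ref{thm:main}). It applies whenever $\log(1/\alpha)$ is a fixed positive fraction of $nC$. In this regime no key sampler, whatever it hashes, improves on the pool to first order.

\item \textbf{The value of lookahead.} A generator that evaluates the LM ahead of its output can multiply the budget by $1/(1-\rho^2)$ as $p\to0$. For binary vocabularies this factor is optimal among all watermarks (Theorem~\ref{thm:look}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The budget $d\log N+\log(1/\alpha)$, up to $o(n)$ and for exponentially small $\alpha$. The last three rows concern uniform random substitutions and the worst-case LM.}
\label{tab}
\begin{tabular}{lllcc}
\toprule
Detector & Generator & Regime & Achieved & Upper bound\\
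\midrule
knows LM and channel & any & density concentrates at $I$ & $I$ & $I$\\
model-agnostic & any & all $p,\rho\in(0,1)$ & $nC$ & $4.2\,nC/(1-\rho)$\\
model-agnostic & as in Theorem~\ref{thm:main} & as in Corollary~\ref{cor:main} & $nC$ & $\sim nC$\\
model-agnostic & any & $v=2$, $p\to0$ & \multicolumn{2}{c}{both $\sim nC/(1-\rho^2)$}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Distortion-free watermarks over many generations.} \citet{kuditipudi} delay collisions by using a random shift of a long key, which is a form of key pool. \citet{dathathri} skip the watermark on repeated contexts. \citet{wu24,wu25} prove that exact preservation fails when a key is reused on a repeated prompt. Those impossibility results do not say how long approximate preservation can last.

\textbf{Cryptographic watermarks.} Pseudorandom codes give robust watermarks that efficient observers cannot distinguish from the LM \citep{cg,mazor}. The closest earlier converse is that of \citet{ggw}, who rule out statistically secure robust codes with a short key and polynomially many random-oracle queries. Their bound depends on those two resources. We restrict neither, and we obtain matching constructions.

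\textbf{Information-theoretic limits.} \citet{huang} and \citet{he} study optimal detection of one response. \citet{gilani} derive the multi-bit capacity of token-by-token watermarking, following \citet{shannon}, and evaluate it for LMs that choose between two random tokens. Our hard instances dilute theirs with forced tokens. \citet{guo} study watermarking with non-causal state. \citet{li} determine the cost of a registry of independent keys. Our converses do not assume that the key has such a structure.

\textbf{Tools.} We use channel simulation by rejection sampling \citep{harsha}, in the spirit of resolvability converses \citep{hanverdu}, and collision tests \citep{paninski}. We also use the less-noisy comparison of channels \citep{korner}, change of measure \citep{tyagi}, and coding with non-causal state \citep{gp}. The permute-reweight rule is due to \citet{hu}. Splitting a token distribution into forced tokens and fair choices appears in \citet{cg}.

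\section{Preliminary}

\textbf{Notations.} The vocabulary is $V=\{1,\dots,v\}$ with $v\ge2$, and $\mu$ is uniform on $V$. Logarithms are natural, and $D$ is relative entropy. A \emph{model} is an LM together with a prompt. It defines a distribution $P$ on $V^n$ with next-token distributions $P_i=P(\cdot\mid x_{<i})$. An \emph{edit channel} $W(y\mid x)$ maps responses to a countable set of texts without using the key.

\textbf{Watermark generator.} A secret key $K$ is drawn once from an arbitrary probability space. Given a model $P$, the generator uses $K$ to output a response. We assume throughout that it outputs only responses with $P(x)>0$. A generator is
\begin{itemize}
\item \emph{stateless} if each response depends only on $K$, the model and fresh private randomness;
\item \emph{counter-based} if it may also use the number of the current generation;
\item \emph{stateful} if it has arbitrary memory.
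\end{itemize}
We write $d=2$ in the first case and $d=1$ in the other two.

A generator is \emph{token-by-token} if, when it commits to $x_i$, it has seen of the model only the prompt and the distributions $P_1,\dots,P_i$ along its own output. This covers every support-preserving distribution adjustment rule (PDA-rule) in the sense of \citet{wu24}, combined with any key sampler that depends on $K$, the prompt, earlier tokens and private randomness.

\begin{definition}[Bias]
A user submits $N$ models adaptively and receives one response to each. The $N$-generation \emph{bias} is the supremum, over users, of the total variation distance between the watermarked transcript, averaged over $K$, and the unwatermarked transcript.
\end{definition}

A watermark with zero bias for $N=1$ is called \emph{weakly distortion-free}. Strong distortion-freeness corresponds to zero bias for every $N$.

\textbf{Watermark detector.} The detector accepts a set $A_K$ of texts. Any randomness it uses is part of $K$. It is \emph{model-agnostic} if $A_K$ does not depend on the model. The false positive rate (FPR) is at most $\alpha$ if $\Pr(y\in A_K)\le\alpha$ for every text $y$. To define the true positive rate (TPR) on $P$, submit $P$ a total of $N$ times. The TPR is the smallest, over the $N$ responses, of the probability that the edited response lies in $A_K$.

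\section{Key Collision in Arbitrary Watermarks}

We first record what a pool of keys provides. Proofs not given in the text are in Appendix~\ref{app}.

\begin{lemma}[Key pool]\label{lem:pool}
Take $M$ independent keys of a weakly distortion-free watermark with FPR at most $\alpha_0$, and accept a text if any key accepts it. The FPR is at most $M\alpha_0$, and the TPR does not decrease. If $M=N$ and generation $j$ uses key $j$, the bias is zero. If each generation uses a uniformly random key, the bias is at most $\binom N2/M$.
\end{lemma}

\begin{proof}
The FPR follows from a union bound. Conditional on the chosen indices being distinct, each response uses a key independent of the earlier transcript, so the transcript has the unwatermarked law.
\end{proof}

A pool thus pays about $d\log N$ nats of evidence. The next theorem shows that this payment is necessary even if the watermark has no recognizable per-response key. Let $PW$ be the law of the edited text when $X\sim P$, and define the information density
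\[
\imath(x;y)=\log\frac{W(y\mid x)}{PW(y)} .
\]

\begin{theorem}[Lifetime of a watermark]\label{thm:general}
Fix any model $P$ and edit channel $W$, and let $X\sim P$ and $Y\sim W(\cdot\mid X)$.

(a) Every watermark with FPR at most $\alpha$ and $N$-generation bias at most $\eps$ satisfies, for all $t\ge0$,
\[
\TPR\le\eps+\Pr\Big(\imath(X;Y)>\log\frac{N^d}{\alpha}-t\Big)+4e^{-t/3}+\alpha e^{t}.
\]
This remains true if the TPR is averaged over the $N$ responses and the FPR is averaged over $y\sim PW$.

(b) Suppose only $P$ is submitted and the detector may depend on $P$ and $W$. For $\alpha,\eps\in(0,1)$, there are two watermarks with FPR at most $\alpha$. One is counter-based, with zero bias and $\TPR\ge\Pr(\imath(X;Y)\ge\log\frac N\alpha)$. The other is stateless, with bias at most $\eps$ and $\TPR\ge\Pr(\imath(X;Y)\ge\log\frac{N^2}{\alpha\eps})$.
\end{theorem}

The idea of (a) is as follows. If the density concentrates at $I$, a user can simulate the edit channel by selecting from a public list of about $e^I$ texts. The selected index acts as a watermark key. A robust watermark confines this index to the $\alpha$ fraction of the list that the detector accepts, so indices collide too early.

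\begin{corollary}\label{cor:general}
Suppose $\imath(X;Y)/n\to I_0$ in probability. Let $N=\lceil e^{Rn}\rceil$ and $\alpha=e^{-En}$ with $E>0$. If $dR+E>I_0$, every watermark has TPR at most its bias plus $o(1)$. If $dR+E<I_0$, then in the setting of (b) the bias can tend to $0$ while the TPR tends to $1$.
\end{corollary}

To see this, take $t=\sqrt n$ in (a) and $\eps=1/n$ in (b). No independence between tokens is assumed, and $W$ may insert, delete or paraphrase.

\section{Model-Agnostic Watermarking via Key Pools}

We now require a model-agnostic detector, as \citet{wu24} do. The edit channel keeps each token independently with probability $\rho\in(0,1)$ and otherwise replaces it by a sample from $\mu$. We measure uncertainty through $1-\max_aP_i(a)$, which also appears in their bias bounds.

\begin{definition}[Freedom]\label{def:free}
Let $\fr(P_i)=\min\{1,\,2(1-\max_aP_i(a))\}$. A model has \emph{freedom at least $p$} if $\sum_i\fr(P_i)\ge pn$ along every response in its support.
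\end{definition}

For example, a model that makes a fair choice at $pn$ positions and is deterministic elsewhere has freedom $p$. Fix $v$, $\rho$ and $p\in(0,1)$, and let $n\to\infty$. Set
\[
\kappa=\frac{v+1}{3(v-1)}\in\Big(\frac13,1\Big],\qquad C=\frac{\kappa\rho^2p^2}{2}.
\]

\begin{definition}[Exponents]
For $R\ge0$ and $E>0$, consider model-agnostic watermarks with $N=\lceil e^{Rn}\rceil$ and FPR at most $e^{-En}$. Their \emph{worst-case TPR} is the infimum over models with freedom at least $p$. The pair $(R,E)$ is \emph{achievable} if some such sequence has bias tending to $0$ and worst-case TPR tending to $1$. It is \emph{ruled out} for a class of generators if every such sequence in the class has worst-case TPR at most its bias plus $o(1)$.
\end{definition}

\subsection{The Permute-Reweight Pool}

A ranking is a bijection $r:V\to\{1,\dots,v\}$. Its score function is $g_r(a)=(2r(a)-v-1)/(v-1)$. One key consists of $n$ independent uniform rankings $r_1,\dots,r_n$. At step $i$, permute-reweight lays out $P_i$ on $[0,1]$ in the order $r_i$ and returns the token at a uniform point of $[\frac12,1]$. The detector thresholds $\sum_ig_{r_i}(y_i)$. We pool such keys by Lemma~\ref{lem:pool}.

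\begin{theorem}\label{thm:pool}
The permute-reweight pool achieves every $(R,E)$ with $dR+E<C$. It is token-by-token. It is stateless for $d=2$, and counter-based with zero bias for $d=1$.
\end{theorem}

\subsection{Non-Existence of Substantially Better Key Samplers}

Define
\[
\phi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},
\qquad
c=\begin{cases}\rho^2p/(1-\rho^2),&v=2,\\ 3\kappa\rho^2p/(1-\rho),&v\ge3.\end{cases}
\]
Then $x^2/2\le\phi(x)\le x^2\log2$ on $[-1,1]$, and $cp\le6C/(1-\rho)$.

\begin{theorem}[All generators]\label{thm:all}
If $dR+E>p\,\phi(\sqrt{\min\{c,1\}})$, then $(R,E)$ is ruled out for all stateless generators when $d=2$, and for all stateful generators when $d=1$. In particular this holds if $dR+E>4.2\,C/(1-\rho)$.
\end{theorem}

The models in the proof have $I_0\ge\rho^2p/2$ by Pinsker's inequality. At any fixed edit rate, hiding the model from the detector therefore lowers the exponent from order $p$ to order $p^2$.

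Our main theorem closes the constant-factor gap for token-by-token generators when $\rho^2p$ is small.

\begin{theorem}[Optimality of the key pool]\label{thm:main}
Let $\delta=31(\rho^2p)^{1/3}/(1-\rho)$ and suppose $\delta<1$. If
\[
E>\delta C\qquad\text{and}\qquad dR+E>(1+\delta)C,
\]
then $(R,E)$ is ruled out for all token-by-token generators that are stateless ($d=2$) or counter-based ($d=1$).
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $R'\ge0$ and $E'>0$. Let $p\to0$ with $\rho$ fixed, or $\rho\to0$ with $p$ fixed. For these generators and every vocabulary size, $(R'C,E'C)$ is achievable if $dR'+E'<1$ and is eventually ruled out if $dR'+E'>1$.
\end{corollary}

The proof reads the text backward in blocks. An edited suffix has a capacity of about $C$ nats per token, which must cover both its evidence for the watermark and its information about the preceding block. Small bias forces the possible contents of that block to be spread over about $N^d$ nearly orthogonal directions. We show that the block adds almost no evidence unless the suffix has spent $d\log N$ nats locating it. This is the same amount that the pool pays in its union bound.

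\subsection{Extending the Lifetime via Lookahead}

The restriction to token-by-token generators cannot be dropped. A generator that knows the whole distribution $P$ can select a key that already favors the tokens it will be forced to write.

\begin{theorem}[Lookahead]\label{thm:look}
For every $\lambda\in[0,1)$, generators with full access to $P$ achieve every $(R,E)$ with
\[
dR+E<C_\lambda:=\frac\kappa2\Big[\rho^2\big(p+\lambda(1-p)\big)^2-\lambda^2(1+\lambda)\Big].
\]
They are stateless for $d=2$, and counter-based with zero bias for $d=1$. For fixed $\rho$ and $p\to0$, the choice $\lambda=\rho^2p/(1-\rho^2)$ gives $C_\lambda=(1+O(p))\,C/(1-\rho^2)$. When $v=2$, this matches Theorem~\ref{thm:all} up to a factor $1+O(p)$.
\end{theorem}

\section{Conclusion}

\textbf{Discussion and Limitations.} Our results concern statistical distance and do not contradict computational undetectability. The pool detector examines every key, and the lookahead generator is not efficient. Theorem~\ref{thm:main} is a limit statement in practice, since $\delta<1$ requires $\rho^2p$ to be very small. At moderate parameters, or when $E\le\delta C$, the pool is shown to be optimal only up to the factor in Theorem~\ref{thm:all}. With lookahead and $v\ge3$, our bounds differ by a factor $3(1+\rho)$ as $p\to0$. The model-agnostic results are specific to uniform substitutions, and we report no experiments.

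Unlimited key volume does not remove key collisions. The number of nearly distortion-free generations is limited by the information that survives editing. For token-by-token watermarks in the regime of Corollary~\ref{cor:main}, the false positive cost of multiple secret keys identified by \citet{wu24} is, to first order, a cost that every key sampler pays.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
For (a) we may assume $\alpha e^t<1$. Put $M=e^{-t}N^d/\alpha\ge1$ and $L=\lfloor Me^{t/3}\rfloor\ge Me^{t/3}/2$. Let $w(x)=\sum_yW(y\mid x)\one\{\imath(x;y)\le\log M\}$.

\textbf{Part 1: labels.} Draw a list $\tilde Y_1,\tilde Y_2,\dots$ i.i.d.\ from $PW$, independently of the key and the responses. Using fresh randomness for each response $x$, define a label $J$ and a text $\hat Y$ as follows.
\begin{itemize}
\item With probability $1-w(x)$, set $J=\infty$ and draw $\hat Y$ from $W(\cdot\mid x)$ conditioned on $\imath>\log M$.
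\item Otherwise scan the list, accepting entry $l$ with probability $M^{-1}e^{\imath(x;\tilde Y_l)}\one\{\imath(x;\tilde Y_l)\le\log M\}$. Let $J$ be the first accepted index, and set $\hat Y=\tilde Y_J$.
\end{itemize}
Averaged over the list, each trial succeeds with probability $w(x)/M$, and the accepted entry has law $W(\cdot\mid x)$ conditioned on $\imath\le\log M$. So $\hat Y\sim W(\cdot\mid x)$ given $x$ and $K$. Let $F$ be the fraction of the $N$ responses with $\hat Y\in A_K$. The average TPR equals $\bbE F$.

Write $\Pr_0$ and $\bbE_0$ for unwatermarked responses. Given the list, their labels are i.i.d. Each finite label has probability at most $1/M$, because $\sum_xP(x)e^{\imath(x;y)}=1$. Since $w(1-w/M)^L\le M/(eL)\le e^{-t/3}$, we also have
\[
\Pr\nolimits_0(J>L)\le\eta:=\Pr(\imath(X;Y)>\log M)+e^{-t/3}.
\]
Finally, $\mathcal G=\{l\le L:\tilde Y_l\in A_K\}$ satisfies $\bbE|\mathcal G|\le\alpha L\le e^{-2t/3}N^d$.

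\textbf{Part 2: $d=1$.} Let $\Phi$ be the fraction of responses whose label exceeds $L$ or is shared with another response. Then $F\le\Phi+|\mathcal G|/N$. The statistic $\Phi\in[0,1]$ is computed without $K$, so $\bbE\Phi\le\eps+\bbE_0\Phi\le\eps+\eta+N/M$. As $N/M=\alpha e^t$, the bound follows.

\textbf{Part 3: $d=2$.} Let $\Phi=1$ if two responses share a label that is at most $L$. Otherwise let $\Phi$ be the fraction of labels exceeding $L$. As before, $\bbE\Phi\le\eps+\eta+N^2/M=\eps+\eta+\alpha e^t$.

Given $K$ and the list, the watermarked labels are i.i.d. Extend them to an infinite sequence, and let $\tau$ count the labels in $\mathcal G$ before the first repetition within $\mathcal G$. Then $F\le\Phi+\tau/N$.

By Maclaurin's inequality, i.i.d.\ draws from $\mathcal G$ are most likely to be distinct under the uniform law. For nonempty $\mathcal G$ this gives the conditional bound $\Pr(\tau\ge s)\le e^{-(s-1)^2/(2|\mathcal G|)}$. The conditional mean of $\tau$ is thus at most $1+\sqrt{\pi|\mathcal G|/2}\le3\sqrt{|\mathcal G|}$, and $\tau=0$ for empty $\mathcal G$. Jensen's inequality gives $\bbE\tau/N\le3e^{-t/3}$, which proves (a).

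\textbf{Part 4: achievability.} Let a single key be $X^*\sim P$, and output $X^*$. Accept $y$ if $PW(y)>0$ and $\imath(X^*;y)\ge\log(1/\alpha_0)$. By Markov's inequality the FPR is at most $\alpha_0$. Apply Lemma~\ref{lem:pool} with $M'=N$ or $M'=\lfloor N^2/\eps\rfloor$ keys and $\alpha_0=\alpha/M'$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:pool} and~\ref{thm:look}}

\begin{proof}
\textbf{Part 1: scores.} For a uniform ranking $r$ and tokens $a\ne a'$,
\[
\bbE g_r(a)=0,\qquad \bbE g_r(a)^2=\kappa,\qquad \bbE\max\{g_r(a),g_r(a')\}=\kappa.
\]
The last identity uses $\bbE|r(a)-r(a')|=(v+1)/3$. With $s=t/(v-1)$, Euler's product for $\sinh$ gives
\[
\bbE e^{tg_r(a)}=\frac{\sinh vs}{v\sinh s}=\prod_{j\ge1,\ v\nmid j}\Big(1+\frac{v^2s^2}{\pi^2j^2}\Big)\le e^{(v^2-1)s^2/6}=e^{\kappa t^2/2}.
\]
Hence, for every fixed $y$ and every $\tau>0$,
\begin{equation}\label{eq:fpr}
\Pr\Big(\sum_ig_{r_i}(y_i)\ge n\tau\Big)\le e^{-n\tau^2/(2\kappa)}.
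\end{equation}
We also use the following bound for $|x|\le1$:
\begin{equation}\label{eq:psi}
(1+x)\log(1+x)-x=\sum_{j\ge2}\frac{(-x)^j}{j(j-1)}\le\frac{x^2}2(1+|x|).
\end{equation}

\textbf{Part 2: the pair rule.} Lay out $P_i$ on a circle of length one, in a fixed order. Let $a$ and $a'$ be the tokens at a uniform point and at its antipode. Both have law $P_i$, and $\Pr(a\ne a')=\fr(P_i)$. The \emph{pair rule} outputs whichever has the higher rank under an independent uniform $r_i$. Its output has law $P_i$ and mean score $\kappa\,\fr(P_i)$.

Given $r_i$, the output law of the pair rule is at most $2P_i$ pointwise. Among all such laws, permute-reweight maximizes the mean of $g_{r_i}$, since it fills the highest ranks first. Its mean score is therefore at least $\kappa\,\fr(P_i)$. It is weakly distortion-free because the rankings are independent and reversing a ranking exchanges the two halves of $[0,1]$.

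Editing multiplies the conditional mean score by $\rho$. By Azuma's inequality, the threshold $\tau=\rho\kappa p-\zeta$ gives worst-case TPR $1-o(1)$ for any small $\zeta>0$. The exponent in \eqref{eq:fpr} tends to $C$ as $\zeta\to0$. Lemma~\ref{lem:pool}, with $N$ or $nN^2$ keys, proves Theorem~\ref{thm:pool}.

\textbf{Part 3: a tilted process.} Define a process $\Pi_\lambda$ by running the pair rule with one change. When $a=a'$, draw $r_i$ with density $1+\lambda g_{r_i}(a)$ relative to the uniform law. The response still has law $P$. The conditional mean score at step $i$ is $\kappa[\fr(P_i)+\lambda(1-\fr(P_i))]$. So, with probability $1-o(1)$, the edited score exceeds $n\tau$ for $\tau=\rho\kappa(p+\lambda(1-p))-\zeta$.

Let $\Lambda=\log(d\Pi_\lambda/d\Pi_0)$. This is the sum of $\log(1+\lambda g_{r_i}(x_i))$ over the steps with $a=a'$. By \eqref{eq:psi}, each increment has conditional mean at most $H=\kappa\lambda^2(1+\lambda)/2$.

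Let $w(\mathbf r)$ be the density of $\mathbf r=(r_1,\dots,r_n)$ under $\Pi_\lambda$, relative to the uniform law. Then $\bbE_{\Pi_\lambda}[we^{-\Lambda}]=\bbE_{\Pi_0}w=1$. Put $B=e^{n(H+\zeta)}$. The inequalities of Azuma and Markov give $\Pi_\lambda(w\le B)=1-o(1)$, uniformly over models.

\textbf{Part 4: key selection.} Let a single key be a list of $\lceil nB\rceil$ independent uniform sequences $\mathbf r$. The generator selects $\mathbf r$ as follows.
\begin{itemize}
\item With probability $\Pi_\lambda(w>B)$, it draws $\mathbf r$ privately from $\Pi_\lambda(\cdot\mid w>B)$.
\item Otherwise it scans the list, accepting each entry with probability $w\one\{w\le B\}/B$, and takes the first accepted entry. If there is none, it draws privately from $\Pi_\lambda(\cdot\mid w\le B)$.
\end{itemize}
It then outputs $x\sim\Pi_\lambda(\cdot\mid\mathbf r)$.

The pair $(\mathbf r,x)$ has exactly its law under $\Pi_\lambda$, so this watermark is weakly distortion-free. The selected $\mathbf r$ belongs to the list with probability $1-o(1)$. The detector accepts if some entry has score at least $n\tau$. Its worst-case TPR is $1-o(1)$, and by \eqref{eq:fpr} its FPR exponent is at least $\tau^2/(2\kappa)-H-\zeta$. This tends to $C_\lambda$ as $\zeta\to0$, and Lemma~\ref{lem:pool} gives the claimed region.

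The asymptotic value of $C_\lambda$ follows by substitution. For $v=2$, we have $p\phi(\sqrt c)=(1+O(p))pc/2$ and $pc/2=C/(1-\rho^2)$.
\end{proof}

\subsection{Hard Models and a Channel Comparison}\label{app:hard}

Let $\nu$ be the law of a random subset of $V$ that is a uniform pair with probability $p$ and a uniform singleton otherwise. Draw $Z=(Z_1,\dots,Z_n)\sim\nu^n$ independently of $K$. The model $P_Z$ chooses its tokens $X_i$ independently and uniformly from $Z_i$. All these models share one prompt.

In both converses we submit $P_Z$ a total of $N$ times. We let $X$ be a uniformly chosen response, $Y$ its edited version, and $\eps$ the bias. We will prove
\begin{equation}\label{eq:goal}
\Pr(Y\in A_K)\le\eps+o(1).
\end{equation}
This suffices. The hypotheses of both theorems are strict inequalities that are continuous in $p$. We may therefore apply \eqref{eq:goal} with some $p'>p$, for which $P_Z$ has freedom at least $p$ with probability $1-o(1)$.

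An expression such as $\Pr(Y\mid K)$ denotes a conditional mass function evaluated at the realized values. We also write $\mu$ for its products. Define the \emph{evidence} $f_0=\log[\Pr(Y\mid K)/\mu(Y)]$. Since $\bbE\mu(A_K)\le e^{-En}$,
\begin{equation}\label{eq:np}
\Pr(Y\in A_K)\le\Pr(f_0>En-\log n)+1/n.
\end{equation}

Let $\xi_i=0$ if $Z_i$ is a singleton. Otherwise let $\xi_i=1$ or $-1$ according as $X_i$ is the larger or the smaller element of $Z_i$. For $c<1$, the \emph{probe} $S_i\in\{\pm1\}$ is drawn with mean $\sqrt c\,\xi_i$, using independent noise. Let $\bar\nu$ be the law of $(Z_i,S_i)$ when $Z_i\sim\nu$ and $S_i$ is an independent uniform sign, and use the same symbol for its products.

The next lemma says that the edited text carries no more evidence than the model together with this weak probe.

\begin{lemma}\label{lem:compare}
Assume $c<1$. Let $Q$ be any law of $(Z_i,X_i)_{i\le n'}$, where $n'\le n$, each $Z_i$ is a singleton or a pair, and $X_i\in Z_i$. Generate $Y$ and $S$ from it as above. Then:

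(a) $D(Q_Y\|\mu)\le D(Q_{ZS}\|\bar\nu)$.

(b) With probability $1-o(1)$, uniformly in $Q$,
\[
\log\frac{Q_Y(Y)}{\mu(Y)}\le\log\frac{Q_{ZS}(Z,S)}{\bar\nu(Z,S)}+n^{2/3}.
\]
\end{lemma}

\begin{proof}
\textbf{Part 1: one token.} The density $q=Q_Y/\mu$ is at least $1-\rho$. Put $\varphi=\log q-\bbE_\mu\log q$. Then $\bbE_\mu\varphi=0$, $\varphi\ge\log(1-\rho)$, and
\[
D(Q_Y\|\mu)=\rho\,\bbE_Q\varphi(X)-\log\bbE_\mu e^{\varphi}.
\]
With $u(Z)=\bbE_Q[\xi\mid Z]$, we have
\[
D(Q_{ZS}\|\bar\nu)=D(Q_Z\|\nu)+\bbE_Q\phi(\sqrt c\,u)\ge D(Q_Z\|\nu)+\tfrac c2\bbE_Qu^2 .
\]
For $|u|\le1$ and real $x$, convexity and the AM--GM inequality give
\[
e^{ux}\le\cosh x+u\sinh x\le\cosh x+\frac{\cosh x-1}{c}+\frac{cu^2(\cosh x+1)}4\le e^{cu^2/2}\Big(\cosh x+\frac{\cosh x-1}c\Big).
\]
For $Z=\{a,a'\}$ with $a\le a'$, apply this with $x=\rho(\varphi(a')-\varphi(a))/2$. We obtain $\rho\,\bbE_Q[\varphi(X)\mid Z]\le\frac c2u(Z)^2+\log\Psi(Z)$, where
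\[
\Psi(Z)=\frac{e^{\rho\varphi(a)}+e^{\rho\varphi(a')}}2+\frac{\big(e^{\rho\varphi(a)/2}-e^{\rho\varphi(a')/2}\big)^2}{2c}.
\]
Since $\bbE_Q\log\Psi\le D(Q_Z\|\nu)+\log\bbE_\nu\Psi$, it suffices to show $\bbE_\nu\Psi\le\bbE_\mu e^\varphi$. Equivalently,
\begin{equation}\label{eq:var}
\frac pc\cdot\frac v{v-1}\Var_\mu\big(e^{\rho\varphi/2}\big)\le\bbE_\mu e^{\varphi}-\bbE_\mu e^{\rho\varphi}.
\end{equation}

For $v=2$, the function $\varphi$ takes values $\pm x$. Then \eqref{eq:var} reduces to $\cosh\rho x-1\le\rho^2(\cosh x-1)$, which holds term by term.

For $v\ge3$, let $G(x)=e^x-1-x$. We claim that
\[
(e^{\rho x/2}-1)^2\le\rho^2G(x)\qquad\text{for }x\ge\log(1-\rho).
\]
Note that $(e^{x/2}-1)^2=G(x)-2G(x/2)$ and that $G(x)/x^2$ is increasing.
\begin{itemize}
\item If $x\ge0$, the claim follows from $e^{\rho x/2}-1\le\rho(e^{x/2}-1)$.
\item If $-2\le x<0$, the left side is at most $\rho^2x^2/4$, and $G(x)/x^2\ge G(-2)/4>1/4$.
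\item If $x<-2$, then $\rho>1-e^{-2}$, so $\rho^2>1/2$. The left side is at most $G(x)-2G(x/2)\le G(x)/2$.
\end{itemize}
Thus the variance in \eqref{eq:var} is at most $\rho^2\bbE_\mu G(\varphi)$. As $v/(v-1)\le3\kappa$, the left side of \eqref{eq:var} is at most $(1-\rho)\bbE_\mu G(\varphi)$. By convexity this is at most $\bbE_\mu[G(\varphi)-G(\rho\varphi)]$, which is the right side.

\textbf{Part 2: many tokens.} Replace $(Z_i,S_i)$ by $Y_i$ one position at a time. Conditional on $(Y_{<i},Z_{>i},S_{>i})$, the noise at position $i$ is still fresh. By the chain rule and Part 1, no replacement increases the relative entropy to the product reference law. This proves (a).

\textbf{Part 3: the pointwise bound.} Let $a(Y)$ and $b(Z,S)$ be the two logarithms in (b), and let $\Delta=\bbE[a-b\mid Z,X]$. Suppose $\mathcal E=\{\Delta>t\}$ has positive probability, and set $Q'=Q(\cdot\mid\mathcal E)$. By (a) applied to $Q'$,
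\[
\bbE_{Q'}a\le D(Q'_Y\|\mu)\le D(Q'_{ZS}\|\bar\nu)\le\bbE_{Q'}b+\log\frac1{Q(\mathcal E)}.
\]
Hence $Q(\Delta>t)\le e^{-t}$.

Changing one $Y_i$ changes $a$ by at most $\log(1+\frac{\rho v}{1-\rho})$. Changing one $S_i$ changes $b$ by at most $\log\frac{1+\sqrt c}{1-\sqrt c}$. Given $(Z,X)$, these variables are independent. McDiarmid's inequality gives $a-b\le\Delta+n^{2/3}/2$ with probability $1-o(1)$. Taking $t=n^{2/3}/2$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Suppose first that $c\ge1$. For $P_z$, the information density of the edit channel is at most $\log(1/P_z(X))$, which is $\log2$ times the number of pairs in $z$. Apply Theorem~\ref{thm:general}(a) with $t=\sqrt n$ and average over $z$. Since $dR+E>p\log2$, this gives \eqref{eq:goal}.

Now let $c<1$. Choose $0<E_1<E$ with $dR+E_1>p\phi(\sqrt c)$, and define
\[
A'_{K,z}=\{s\in\{\pm1\}^n:\ 2^n\Pr(S=s\mid K,Z=z)>e^{E_1n}\}.
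\]
Apply Lemma~\ref{lem:compare}(b) to the law of $(Z,X)$ given $K$. With \eqref{eq:np} and the independence of $Z$ and $K$, this gives
\[
\Pr(Y\in A_K)\le\Pr(S\in A'_{K,Z})+o(1).
\]

For fixed $z$, regard the probe as an edit channel for $P_z$ and $A'_{K,z}$ as a detector. Without the watermark the probe is uniform, so this detector has average FPR at most $e^{-E_1n}$. The information density is $\sum_i\log(1+\sqrt c\,\xi_iS_i)$. Without the watermark and with $Z$ random, it equals $np\phi(\sqrt c)+o(n)$ in probability. Theorem~\ref{thm:general}(a) with $t=\sqrt n$, averaged over $z$, gives \eqref{eq:goal}.

Finally, $p\phi(\sqrt{\min\{c,1\}})\le cp\log2\le4.2\,C/(1-\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Reducing $N$ cannot increase the bias or decrease the TPR. Replacing $R$ by $\min\{R,C/d\}$, we may assume
\[
dR\le C\qquad\text{and}\qquad E>C-dR+\delta C.
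\]
Set
\[
\theta=(\rho^2p)^{1/3},\qquad m=\lceil1/\theta\rceil\le2/\theta,\qquad\sigma=3\theta,\qquad k=pn/m+n^{2/3}.
\]
Then $c\le3\theta^3/(1-\rho)<\delta<1$ and $\sigma^2k/2\ge\frac94\rho^2p^2n\ge4Cn$.

Divide the positions into $m$ consecutive blocks whose lengths differ by at most one. Superscripts refer to blocks. For example, $Z^{\le j}$ is $Z$ on the first $j$ blocks. With probability $1-o(1)$, every block of $Z$ contains at most $k$ pairs, and we then call $Z$ \emph{typical}.

\textbf{Part 1: small bias makes block collisions rare.} Say that two sign patterns $\xi,\xi'$ on a block \emph{collide} if $\langle\xi,\xi'\rangle>\sigma k$. Let $Q_j$ be the law of $\xi^j$ given $(K,Z)$. The generator is token-by-token and keeps at most a counter, so $Q_j$ depends only on $(K,Z^{\le j})$. Let $\chi_j$ be the probability that two independent draws from $Q_j$ collide. We claim
\begin{equation}\label{eq:spread}
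\Pr\big(\chi_j>n^2/N^d\text{ for some }j\big)\le\eps+o(1).
\end{equation}

Fix a typical $z$, and consider a test on the $N$ responses. It fires if, in some block, two responses collide, or some possible pattern collides with at least $n$ responses.

Without the watermark, a response collides with a fixed pattern with probability at most $e^{-\sigma^2k/2}\le e^{-4Cn}$, by Hoeffding's inequality. There are at most $2^n$ patterns, and $N\le2e^{Cn}$. For large $n$, the test therefore fires with probability at most
\[
mN^2e^{-4Cn}+m2^n/n!=o(1).
\]

With the watermark, the responses are independent given $(K,Z)$, and their average law on block $j$ is $Q_j$. Suppose $\chi_j>n^2/N^d$. There are two cases.
\begin{itemize}
\item Some pattern collides with a draw from $Q_j$ with probability greater than $2n/N$. The number of responses colliding with it is a sum of independent indicators with mean greater than $2n$. By Chebyshev's inequality, the test fires with probability at least $1-2/n$.
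\item No such pattern exists. Then $\chi_j\le2n/N$, which forces $d=2$, so the responses are i.i.d. The number of colliding pairs has mean at least $N^2\chi_j/4$ and variance at most $N^2\chi_j+N^3\chi_j\cdot2n/N$. By Chebyshev's inequality, it is zero with probability $O(n/(N^2\chi_j))=O(1/n)$.
\end{itemize}
The test does not use $K$, so under the watermark it fires with probability at most $\eps+o(1)$. Averaging over $z$ proves \eqref{eq:spread}.

\textbf{Part 2: a backward recursion.} Let $n_j$ be the length of block $j$, and define
\begin{align*}
f_j&=\log\frac{\Pr(Y^{>j}\mid K,Z^{\le j})}{\mu(Y^{>j})},\\
\ell_j&=\log\frac{\Pr(Y^{>j}\mid K,Z^{\le j},\xi^j)}{\Pr(Y^{>j}\mid K,Z^{\le j})},\\
h_j&=\log\big[2^{n_j}\Pr(S^j\mid K,Z^{\le j},Y^{>j})\big].
\end{align*}
Here $f_j$ is the evidence in the suffix, $\ell_j$ is the information the suffix carries about block $j$, and $h_j$ is the evidence added by probing block $j$. We have $f_m=0$, and $f_0$ is the quantity in \eqref{eq:np}.

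Let $Q$ be the law of $(Z^j,X^j)$ given $(K,Z^{<j},Y^{>j})$. The edit noise and probe noise in block $j$ remain fresh under this conditioning. Since $Z^j$ is independent of $(K,Z^{<j})$,
\[
f_{j-1}-f_j-h_j=\log\frac{Q_Y(Y^j)}{\mu(Y^j)}-\log\frac{Q_{ZS}(Z^j,S^j)}{\bar\nu(Z^j,S^j)}.
\]
By Lemma~\ref{lem:compare}(b), with probability $1-o(1)$,
\begin{equation}\label{eq:rec}
f_{j-1}\le f_j+h_j+n^{2/3}.
\end{equation}

\textbf{Part 3: the suffix has limited capacity.} We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:cap}
f_j+\ell_j\le n(1+\rho p)C+n^{2/3}.
\end{equation}
By the chain rule, $f_j+\ell_j=\sum_i\log q_i(Y_i)$, where $i$ runs over the suffix. Here $q_i$ is the density of $Y_i$ relative to $\mu$, given $K$, $Z^{\le j}$, $\xi^j$ and the earlier tokens of the edited suffix.

The set $Z_i$ is independent of all these variables. Write $(1+u_{aa'})/2$ for the conditional probability that the generator picks $a$ when $Z_i=\{a,a'\}$. Then $u_{aa'}=-u_{a'a}\in[-1,1]$, and
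\[
q_i=1+\rho p\,b,\qquad b(a)=\frac1{v-1}\sum_{a'\ne a}u_{aa'}.
\]
Clearly $|b|\le1$ and $\bbE_\mu b=0$. Let $r$ rank the tokens by increasing $b$, and let $(a,a')$ be a uniform ordered pair of distinct tokens. Then
\[
\bbE_\mu b^2=\tfrac12\bbE\big[u_{aa'}(b(a)-b(a'))\big]\le\tfrac12\bbE|b(a)-b(a')|=\bbE_\mu[b\,g_r]\le\sqrt{\kappa\,\bbE_\mu b^2}.
\]
So $\bbE_\mu b^2\le\kappa$. By \eqref{eq:psi}, the conditional mean of $\log q_i(Y_i)$ is at most $(1+\rho p)C$. These increments lie in $[\log(1-\rho),\log2]$, and Azuma's inequality gives \eqref{eq:cap}.

\textbf{Part 4: a block adds little until it is located.} Put $\gamma=dRn-ck$. Condition on a value of $(K,Z^{\le j})$ for which block $j$ has at most $k$ pairs and $\chi_j\le n^2/N^d$. We claim that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:probe}
h_j\le ck+O(\log n),\qquad\text{and}\qquad\ell_j\le\gamma\ \Longrightarrow\ h_j\le c\sigma k+O(\log n).
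\end{equation}

Write $T=Y^{>j}$, and let $Q_T$ be the posterior law of $\xi^j$ given $T$. By Bayes' rule, $\ell_j=\log[Q_T(\xi^j)/Q_j(\xi^j)]$. Define
\[
\tilde Q_T(\xi)=Q_T(\xi)\one\{Q_T(\xi)\le e^\gamma Q_j(\xi)\},\qquad
\tilde H_T(s)=\sum_\xi\tilde Q_T(\xi)\prod_i(1+\sqrt c\,\xi_is_i).
\]
Define $H_T$ in the same way from $Q_T$, so that $h_j=\log H_T(S^j)$.

Given $T$, the event $\{S^j=s,\ \ell_j\le\gamma\}$ has probability $2^{-n_j}\tilde H_T(s)$. Since $H_T$ has mean one under the uniform law,
\[
\Pr\big(\ell_j\le\gamma,\ H_T(S^j)>n\tilde H_T(S^j)\big)\le1/n.
\]
Moreover,
\[
\bbE\big[\tilde H_T(S^j)\one\{\ell_j\le\gamma\}\big]=\bbE_T\sum_{\xi,\xi'}\tilde Q_T(\xi)\tilde Q_T(\xi')\prod_i(1+c\,\xi_i\xi_i').
\]
The product is at most $e^{c\langle\xi,\xi'\rangle}$, so non-colliding pairs contribute at most $e^{c\sigma k}$. For colliding pairs, the product is at most $e^{ck}$, and
\[
\bbE_T\big[\tilde Q_T(\xi)\tilde Q_T(\xi')\big]\le e^\gamma Q_j(\xi)\,\bbE_TQ_T(\xi')=e^\gamma Q_j(\xi)Q_j(\xi').
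\]
They contribute at most $e^{ck+\gamma}\chi_j\le n^2$. Markov's inequality now gives the implication in \eqref{eq:probe}. The same computation without truncation gives $\bbE H_T(S^j)\le e^{ck}$, and hence the first bound in \eqref{eq:probe}.

\textbf{Part 5: conclusion.} The number $m$ does not depend on $n$. By \eqref{eq:spread}, the bounds \eqref{eq:rec}, \eqref{eq:cap} and \eqref{eq:probe} hold for all $j$ simultaneously with probability at least $1-\eps-o(1)$. On that event,
\[
f_{j-1}\le\begin{cases}
f_j+c\sigma k+o(n),&\text{if }\ell_j\le\gamma,\\
n\big[(1+\rho p)C-dR\big]+2ck+o(n),&\text{if }\ell_j>\gamma.
\end{cases}
\]
The bracket is nonnegative because $dR\le C$. Induction from $f_m=0$ gives
\[
\frac{f_0}n\le C-dR+\rho pC+\frac{2cp}m+c\sigma p+o(1).
\]
Using $\rho p\le\theta$, $1/m\le\theta$, $\sigma=3\theta$ and $cp\le6C/(1-\rho)$, the three error terms sum to at most $31\theta C/(1-\rho)=\delta C$. Since $E>C-dR+\delta C$, we conclude that $\Pr(f_0>En-\log n)\le\eps+o(1)$. With \eqref{eq:np}, this proves \eqref{eq:goal}.
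\end{proof}

\end{document}
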